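# Leading Constants for Shuffling Indivisible Pairs in Parallel External Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner and Jacob showed that, up to constant factors, the shuffle step of MapReduce is best performed by placing every pair directly or by sorting. We determine the leading constant for the general shuffle of indivisible pairs by non-uniform CREW programs, and find that both methods can be beaten. Suppose that $H$ pairs fill $n$ blocks of size $B$, and that there are $P$ processors with caches of size $M$. Put $d=\min\{M/B,n/P\}$ and $D=d^d/(d-1)^{d-1}$. For $B\to\infty$ and $3\le d=n^{o(1)}$, the worst-case number of parallel I/Os is
$$(1+o(1))\,\frac HP\,\min\left\{1,\ \frac{2\log n}{\log n+B\log D}\right\},$$
provided that $d\to\infty$, $B=o(\log n)$ or $B=\omega(\log n)$. Thus, for bounded $d$ and large blocks, the optimal fan-out per pass is $D\approx e\cdot d$ and not $d$. For growing $d$, a third of the I/Os can be saved where the two classical methods break even. For constant $d\ge3$ and large blocks, we also obtain the leading constants of sequential comparison sorting and of all-to-all communication in BSP\*.

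## 1 Introduction

In every round of MapReduce [8], the intermediate pairs produced by the map workers have to be regrouped by key. Greiner and Jacob [11] analysed this shuffle step in the parallel external memory model (PEM) of Arge et al. [3]. In its most general form, shuffling $H=nB$ pairs takes
$$\Theta\left(\min\left\{\frac HP,\ \frac nP\log_d n\right\}\right),\qquad d=\min\left\{\frac MB,\frac nP\right\},$$
parallel I/Os. The first term is the cost of fetching every pair separately, and the second is the cost of sorting.

The term $n/P$ in the definition of $d$ is particular to the parallel setting. When many processors share the input, $d$ is small however large the caches are. For small $d$, replacing the base of the logarithm by a multiple of it changes the leading term. It is therefore natural to ask what the correct base is, and whether the minimum of two algorithms is the correct form of the answer.

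**The choices in an I/O.** A program makes two kinds of choices. When it reads, it chooses an address, which is worth about $\log n$ bits. When it writes, it chooses $B$ out of about $dB$ pairs, which is worth about $B\log D$ bits, where
$$D=\frac{d^d}{(d-1)^{d-1}},\qquad e(d-1)<D<ed .$$
Direct shuffling exploits only the first choice. A $d$-way merge exploits only $B\log d$ bits of the second. We construct programs that exploit the second choice in full and, for growing $d$, both choices at once.

**Related work.** Lower bounds for rearranging blocked data start with Floyd [10]. Aggarwal and Vitter [1] count programs, with a factor $\binom MB$ per input. For $P=1$ and $M/B\to\infty$, Hutchinson, Sanders and Vitter [13] sharpen the count to a lower bound of
$$(1-o(1))\,\frac{2H\log n}{B\log(M/B)+2\log H}.$$
This is the closest earlier result we know of. It leaves a constant-factor gap when the two terms of the denominator are comparable, and it does not cover bounded $M/B$. The PEM bounds in [11, 14] are tight up to constant factors only.

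For all-to-all communication, Bruck et al. [7] trade rounds against message size by writing offsets in a variable radix. Amir et al. [2] determine a related trade-off for reconfigurable networks up to constant factors in the latency.

Indivisibility cannot be dropped from our lower bounds. Li, Li and Liu [17] recently used coding to sort integers asymptotically faster than the bound of [1], for instance for constant $M/B$ and $H=B^2$.

**Our contribution.** We prove the formula in the abstract, under the assumptions given there (Theorem 2). The lower bound refines the counting of [1, 11, 13]. The main work lies in two algorithms that meet it.

- Let $d\ge3$ be bounded and $B=\omega(\log n)$. Distributing the pairs to $K\to\infty$ equally loaded reduce workers takes $(2+o(1))\frac nP\log_DK$ I/Os (Theorem 1). Three blocks per processor thus support a fan-out of $27/4$, which saves 42% of the I/Os of three-way passes. For $P=1$, the method gives a deterministic comparison sort with the optimal leading constant.
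- Let $d\to\infty$, $d=n^{o(1)}$ and $B\sim\beta\log_dn$ for a constant $\beta>1$. The general shuffle then takes $(\frac2{1+\beta}+o(1))\frac HP$ I/Os. For $P=1$ and $\beta=2$, the classical algorithms take about $H$ I/Os, the bound of [13] is about $H/2$, and the answer is $2H/3$.

We do not determine the constant when $d$ is bounded and $B=\Theta(\log n)$.

Several tools are borrowed. Lemma 1 uses the method of Erdős and Rényi [9] for random subset sums. The underlying principle, that walks on random abelian Cayley graphs mix at the entropic time, is studied in [12]. Sorting rows and then transposing is familiar from columnsort [16]. Our second algorithm derives optimal mixing from a near-optimal eigenvalue bound, as in [18], and uses randomised rounding [19].

**Outline.** Section 2 fixes the model, and Section 3 gives the consequence for BSP\*. Section 4 contains the algorithms. Section 5 gives the matching lower bounds, whose counting argument is in Appendix A.

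## 2 The parallel external memory model

There are $P$ processors, each with a cache for $M$ pairs, and a shared external memory of blocks for $B$ pairs. In one parallel I/O, every processor may read one block or write one block. Reads see the external memory as it was before the step, and a write replaces the whole block. Concurrent reads are allowed, and concurrent writes are not (CREW).

Pairs are indivisible: they can be moved, copied and discarded. Empty cells of a block take no room in a cache. Programs may depend on the instance, as do the direct shuffle and the lower bounds of [11].

The input consists of $H=nB$ pairs in $n$ full blocks. For $K\le n$, the $n$ output blocks are divided into $K$ fixed intervals of $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ blocks, one for each reduce worker. A *$K$-shuffle* assigns the pairs to the workers so that every interval is filled exactly. A program solves it if it moves every pair into its interval. Let $T_K$ be the least number of parallel I/Os within which every $K$-shuffle can be solved.

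An $n$-shuffle is an arbitrary permutation, up to the order within blocks, which one further scan can fix. It is the worst case of the shuffle with unordered map and non-parallel reduce in [11]. We call it the *general shuffle*.

We write $k=n/P$ and assume $d=\min\{M/B,k\}\ge3$. Logarithms are binary, and $h$ is the binary entropy function, so that $\log D=d\,h(1/d)$. Asymptotic statements refer to a sequence of parameter settings.

## 3 A comparison to BSP\*

Consider the BSP\* model [4] with 1-relation. In a super-step, every processor sends at most one message of at most $B$ elements and receives at most one. In the *all-to-all* task, every processor holds one indivisible element for each processor.

**Corollary 1.** *Let $d\ge3$ be a fixed integer and $P=dB\to\infty$. The optimal number of super-steps for all-to-all is $(1+o(1))\,d\log_DP$, even with unbounded local memories.*

*Proof.* The upper bound is Lemma 2(b) below with $q=P$.

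For the lower bound, simulate a super-step by two parallel I/Os, as in [11]. Loading and storing cost another $2d$ I/Os. Here $H=P^2$ and $k=d$. A processor can reorder its elements after loading them. One schedule therefore yields programs for all $(P!)^P\ge(P/e)^H$ of the $P$-shuffles in which every processor starts with one pair per worker. The claim follows from estimate (4) in Section 5. ∎

When $P$ is a power of $d$, the radix-$d$ algorithm of [7] sends messages of the same size in $(d-1)\log_dP$ super-steps. For $d=8$ this is about $2.33\log P$, while the optimum is about $1.84\log P$.

## 4 Upper bounds for the shuffle step

We first collect some building blocks. All intermediate results are written to fresh blocks, so earlier blocks remain available.

**Gathering.** Independent jobs of total length $L$ and maximal length $L_0$ can be scheduled greedily in $L/P+L_0$ parallel I/Os. Forming a block from pairs that lie in $x$ existing blocks is a job of length $x+1$ and needs a cache of size $2B$. In particular, $O(n)$ blocks that each draw on $O(1)$ blocks can be formed in $O(k)$ I/Os.

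**Contraction.** Suppose that a class of $wB$ pairs occupies at most $Cw$ blocks of its own, for an integer constant $C$. We want to repack it into $w$ full blocks.

Call a block heavy if it holds at least $B/(2C)$ pairs, and light otherwise. The light blocks hold less than half of the class, so at least $w/2$ blocks are heavy. Line up the blocks so that at most $2C$ light ones are consecutive, and cut the resulting sequence of pairs into pieces of size $B$. A piece meets at most $2C+2$ heavy blocks, and hence $O(C^2)$ blocks in all. By gathering, any collection of disjoint classes can be contracted in $O(k)$ I/Os.

**Sparse digits.** The following lemma replaces the radix representation used in [7].

**Lemma 1.** *Let $\nu$ be a distribution on $\{0,\dots,J\}$ with entropy $\eta>0$ and mean less than $\alpha$, and let $\epsilon>0$. For every sufficiently large prime $q$ there are $r\le(1+\epsilon)(\log q)/\eta$, non-zero $s_1,\dots,s_r\in\mathbb Z_q$, and digits $j_t(z)\in\{0,\dots,J\}$ such that*
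$$\sum_{t=1}^r j_t(z)s_t=z\quad\text{for all }z\in\mathbb Z_q,\qquad \sum_{z\in\mathbb Z_q}j_t(z)\le\alpha q\quad\text{for all }t.$$
*If $J=1$, then $q$ need not be prime.*

*Proof.* Let $r_0=\lfloor(1+\epsilon/2)(\log q)/\eta\rfloor$. Take a word of length $r_0$ in which each digit $v$ occurs $\nu(v)r_0+O(1)$ times, and let $\mathcal S$ be the set of its rearrangements. By Stirling's formula, $|\mathcal S|=2^{(\eta-o(1))r_0}$, so $q/|\mathcal S|\to0$. All coordinates have the same average $\alpha'$ over $\mathcal S$, and $\alpha'$ tends to the mean of $\nu$.

For $s\in\mathbb Z_q^{r_0}$, let $p(z)$ be the fraction of words $j\in\mathcal S$ with $\sum_tj_ts_t=z$. Two distinct words differ in some coordinate by a unit of $\mathbb Z_q$. For uniform $s$ they therefore have the same sum with probability $1/q$. Hence $\mathbb E\sum_z(p(z)-1/q)^2\le1/|\mathcal S|$. By Cauchy–Schwarz we can fix $s$ with
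$$\gamma:=\sum_z|p(z)-1/q|\le\sqrt{q/|\mathcal S|}=o(1).$$

For each $z$ with $p(z)>0$, choose $j(z)$ independently and uniformly among the words with sum $z$. The quantity $\frac1q\sum_zj_t(z)$, summed over these $z$, has mean at most $\alpha'+J\gamma$ and variance at most $J^2/q$. By Chebyshev's inequality, some choice makes it at most $\alpha'+J\gamma+q^{-1/4}$ for all $t\le r_0$.

The set $U$ of residues without a representation has size at most $\gamma q$. Append a generator $s'$. Every $z\in U$ with $z-s'\notin U$ takes the digits of $z-s'$, followed by a 1. Residues outside $U$ append a 0. For uniform $s'$, the expected number of residues left is $|U|^2/q$. So a suitable $s'$ at least squares the density of $U$, and $\lceil\log\log q\rceil+1$ generators make $U$ empty.

The residues of the original set $U$ add at most $J\gamma q=o(q)$ to any digit sum. Finally, delete all generators that are zero. ∎

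**Transposing a tile.** A *tile* of order $q$ and row capacity $\rho$ is a $q\times q$ array of *parcels*, each of at most $\rho/q$ pairs. Every row is stored in $\lceil\rho/B\rceil$ blocks of its own. To transpose the tile is to store every column in this way.

**Lemma 2.** *Fix a real number $d\ge2$ and $\epsilon>0$, and let $q$ be a sufficiently large prime. Caches of size $dB$ suffice for the following.*

*(a) One processor transposes a tile with $\rho=B$ in at most $(2+\epsilon)\,q\log_Dq$ I/Os.*

*(b) A team of $q$ processors, holding one row each, transposes a tile with $\rho=dB$ in at most $(1+\epsilon)\,d\log_Dq$ rounds. In a round, every processor writes one block and then reads one block. Here $q$ need not be prime.*

*Proof.* Index rows and columns by $\mathbb Z_q$. The parcel that starts in row $i$ and column $i+z$ has *offset* $z$. Take digits from Lemma 1. In phase $t$, move every parcel of offset $z$ forward by $j_t(z)s_t$ rows. Every row always holds exactly one parcel of each offset, and after $r$ phases row $i$ holds the original column $i$.

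(a) The geometric distribution on $\{0,1,\dots\}$ with mean $d-1$ has entropy $\log D$. Let $\nu$ be this distribution conditioned on $\{0,\dots,J\}$. Its mean is less than $\alpha=d-1$, and its entropy tends to $\log D$ as $J$ grows.

In phase $t$, give row $xs_t$ the number $x$. For $x=-J,\dots,q-1$, do the following:

1. Read the old row $x\bmod q$.
2. Keep its parcel of offset $z$ if and only if $0\le x+j_t(z)<q$.
3. If $x\ge0$, write the new row $x$ and discard its parcels.

Just after row $x$ is read, the parcels of offset $z$ in the cache all come from the rows $x-j_t(z),\dots,x$. So the cache holds at most $\sum_z(j_t(z)+1)\le dq$ parcels, that is, at most $dB$ pairs. A phase costs $2q+J$ I/Os. The number of phases is within a factor arbitrarily close to 1 of $\log_Dq$.

(b) Take $J=1$, $\alpha=1/d$, and $\nu(1)$ slightly below $1/d$. The entropy of $\nu$ is then arbitrarily close to $h(1/d)=(\log D)/d$. In phase $t$, processor $i$ writes and discards its parcels with $j_t(z)=1$, and processor $i+s_t$ reads them. These are at most $q/d$ parcels, so they fit into one block. ∎

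### Algorithms

Table 1 gives an overview for the general shuffle. Here $\beta$ is the limit of $B/\log_Dn$.

| Parameters | Direct shuffling or $\log_dn$ full passes | Optimum |
|---|---|---|
| $\beta=0$ | $H/P$ | $H/P$ |
| $\beta=\infty$, $d$ bounded | $2k\log_dn$ | $2k\log_Dn$ |
| $\beta=\infty$, $d\to\infty$ | $2k\log_dn$ | $2k\log_dn$ |
| $0<\beta<\infty$, $d\to\infty$ | $\min\{1,\frac2\beta\}\frac HP$ | $\min\{1,\frac2{1+\beta}\}\frac HP$ |

*Table 1. Leading terms for $B\to\infty$ and $3\le d=n^{o(1)}$.*

### 4.1 Direct shuffling

As in [11], cut the output into $P$ consecutive parts of nearly equal size. Every processor fetches the pairs of its part with one read each and writes $O(k)$ pieces of output blocks. An output block consists of at most two pieces, which are joined by gathering. Hence $T_n\le H/P+O(k)$.

### 4.2 Distribution with bounded $d$

**Lemma 3.** *For every real number $d\ge3$ and every $\epsilon>0$ there are $B_0$ and $C$ such that*
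$$T_K\le(2+\epsilon)\,k\log_DK+Ck$$
*whenever $B\ge B_0$, $M\ge dB$ and $k\ge d$.*

*Proof.* It suffices to obtain the factor $2+O(\epsilon)$ for small $\epsilon$. In this proof, hidden constants depend on $d$ only.

Choose a large prime $q$, and put $Q=\lfloor\epsilon q\rfloor$. Then choose $w_0$ and $B_0$ large in terms of $d$, $\epsilon$ and $q$. Let $\rho=B$ if $k\ge q/\epsilon$, and $\rho=dB$ otherwise. Put $c=\lfloor\rho/q\rfloor$.

The program works in levels. After $i$ levels, the workers are divided into ranges of $\lfloor K/Q^i\rfloor$ or $\lceil K/Q^i\rceil$ workers. The pairs of each range fill a list of full blocks, called a *segment*. As long as $K/Q^{i+1}\ge w_0$, the next level splits every range evenly into $Q$ ranges. A segment of $V$ blocks is thereby split into $Q$ *classes*, each filling some number $w\ge\max\{w_0,V/(4Q)\}$ of blocks.

*Forming rows.* Cut the segment into rows of $(q-Q)c$ pairs, the last one possibly shorter. Pack each row into $q$ parcels of at most $c$ pairs, so that no parcel mixes classes. This is possible with at most one partly filled parcel per class. The *pattern* of a row lists the classes of its parcels, with a special symbol for an empty parcel. There are at most $(Q+1)^q$ patterns. The rows are stored by gathering, in $O(k)$ I/Os.

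*Forming tiles.* Within each segment, combine rows of equal pattern into tiles. At most one tile per pattern is incomplete, and we fill it with empty rows. We have $(q-Q)c\ge(1-2\epsilon)\rho$, and $V\ge w_0$ is large. So the number of tiles over all segments is
$$G\le(1+O(\epsilon))\frac H{q\rho}.$$

*Transposing.* Suppose first that $\rho=B$. Every processor applies Lemma 2(a) to at most $\lceil G/P\rceil$ tiles. Since $k\ge q/\epsilon$, this number is at most $(1+O(\epsilon))k/q$.

Now suppose that $\rho=dB$. Then $P>\epsilon w_0/q$ is large, so we can form $G_0=\lfloor P/q\rfloor\ge(1-\epsilon)P/q$ teams. Add empty tiles until $G\ge G_0$. Because $k\ge d$, we still have $G/G_0\le(1+O(\epsilon))k/d$.

Divide the rounds of Lemma 2(b) evenly into $L=\lceil1/\epsilon\rceil$ stages. A stage begins by loading the rows and ends by storing them. List the first stages of all tiles, then the second stages in the same order, and so on. Execute this list in batches of $G_0$ entries. Successive stages of a tile are $G\ge G_0$ entries apart, so they lie in different batches. There are at most $(1+\epsilon)GL/G_0$ batches, each of at most $\frac2L(1+\epsilon)d\log_Dq+O(1)$ I/Os.

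In both cases, transposing costs at most $(2+O(\epsilon))k\log_Dq+O(k/\epsilon)$ I/Os.

*Contracting.* The rows of a tile share their pattern, so every column contains pairs of only one class. A class of $w$ blocks has at most $wB/c+O(V)$ non-empty parcels. In a complete tile, each of its columns contains $q$ of them. Its number of columns is therefore at most
$$\frac{wB}{cq}+O(V/q)+q(Q+1)^q=O(w).$$
Contraction turns the classes into the new segments in $O(k)$ I/Os.

For large $q$, a level thus costs at most $(2+O(\epsilon))k\log_DQ$ I/Os, and there are at most $\log_QK$ levels. Afterwards every range has at most $Qw_0$ workers. We halve these ranges $\lceil\log(Qw_0)\rceil$ times. Each halving splits every block in two and contracts, in $O(k)$ I/Os. ∎

For one processor, the method does not need to know the instance in advance.

**Corollary 2.** *Let $P=1$, and fix $d=M/B\ge3$ and $\epsilon>0$. Assume that a cell can hold an address. For all sufficiently large $B$, a deterministic comparison-based algorithm sorts $H=nB$ distinct indivisible elements in $(2+\epsilon)n\log_Dn+O(n)$ I/Os. If $n\to\infty$ and $B=\omega(\log n)$, then $(2-o(1))n\log_Dn$ I/Os are necessary.*

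*Proof.* The lower bound follows from Theorem 1. For the algorithm, reserve $\epsilon B$ cells for bookkeeping and apply Lemma 2(a) with $d-\epsilon$. Choose $q$, $Q$ and $w_0$ as above.

To split a list of $x$ elements in $V\ge w_0$ blocks, sample every $\lfloor B/(4Q)\rfloor$-th element of each sorted block. Use the $Q-1$ quantiles of the sample as pivots. Each is found by linear-time selection [6] in $O(QV/B+1)$ I/Os, so all are found in $O(V)$ I/Os. Every class has at most $x/Q+(V+1)B/(4Q)\le2x/Q$ elements.

Now perform a level of Lemma 3 with $\rho=B$, padding parcels with dummies. For each pattern, keep the addresses of the fewer than $q$ rows that wait for a tile. This takes a constant number of cells. Append every transposed column to the list of its class with $O(1)$ I/Os. The split costs $(2+O(\epsilon))V\log_DQ$ I/Os.

The recursion has depth at most $\log_{Q/2}n$. Since list sizes decrease geometrically, $O(n/w_0)$ lists are split. The $O(n)$ remaining lists have fewer than $w_0$ blocks each. They are sorted by binary merge sort and concatenated in $O(n\log w_0)$ I/Os in total. ∎

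### 4.3 Distribution with growing $d$

In this subsection and the next, let $d\to\infty$ and $d=n^{o(1)}$. Put
$$a=\lfloor d/\log d\rfloor,\qquad \ell=\log_an.$$
Then $a\to\infty$, $a=o(k)$, $aB\le M$, and $\ell\sim\log_Dn\to\infty$. We first check that ordinary distribution gives
$$T_n\le(2+o(1))\,k\ell.\tag{1}$$

Divide the output into *leaves* of between $a/4$ and $a/2$ blocks. Put $Q=\lfloor a/\log a\rfloor$ and $\delta=(8Q+4)/a=o(1)$. We maintain ranges of leaves such that the pairs of a range with $V$ output blocks occupy at most $(1+\delta)V$ blocks.

A level splits each range evenly into $Q$ subranges, or into single leaves if it has fewer than $Q$. A subrange has $w\ge\max\{a/4,V/(4Q)\}$ output blocks. One job loads up to $a$ blocks of a range and writes them back separated by subrange. A subrange then occupies at most $w+\lceil2V/a\rceil\le(1+\delta)w$ blocks.

The jobs have length at most $3a$ and total length at most $2(1+\delta)n$. So a level costs $(2+o(1))k$ I/Os. After $\lceil\log_Qn\rceil\sim\ell$ levels, every leaf lies in at most $a$ blocks, and one more pass completes the shuffle.

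### 4.4 Using addresses and contents together

In the last algorithm, each block carries in each pass one pair, its *driver*, that goes straight to its destination. The drivers decide which blocks meet in a cache. All other pairs are *passengers*, which reach their destinations by changing blocks at these meetings.

We need the following fact, which is proved in Appendix B. Here $\|\cdot\|_0$ is the operator norm on vectors with coordinate sum zero.

**Lemma 4.** *Take two partitions of $\{1,\dots,m\}$ into groups of size $a\ge25$, one fixed and one uniformly random. Let $\Pi$ and $\Pi'$ be the matrices that average a vector over the groups of each. With probability $1-O(a/m)$, we have $\|\Pi\Pi'\|_0=O((\log a)/\sqrt a)$, with absolute constants.*

**Lemma 5.** *If $d\to\infty$, $d=n^{o(1)}$ and $B/\ell\to\beta\in(0,\infty)$, then*
$$T_n\le\left(\frac2{1+\beta}+o(1)\right)\frac HP.$$

*Proof.* Fix $0<\epsilon<1/4$. Hidden constants may depend on $\epsilon$ and $\beta$. Let
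$$r=\lceil(1+\epsilon)\ell\rceil,\qquad b=\lfloor(1-2\epsilon)B\rfloor,$$
and let $m$ be the least multiple of $a$ with $m(r+b)\ge H$. Then $m(r+b)\sim H$ and $m=\Theta(n)$.

Pad input and output with dummies, and cut each into $m$ consecutive *piles* of $r+b$ pairs. A pile meets $O(1)$ blocks, and a block meets $O(1)$ piles. The pairs form a regular bipartite multigraph between source piles and target piles. By König's theorem, it splits into perfect matchings $\pi_1,\dots,\pi_{r+b}$. Thus pair $(s,i)$ has to go from source pile $i$ to target pile $\pi_s(i)$. It is a driver if $s\le r$, and a passenger otherwise.

*Passes.* The program makes $r$ passes over $m$ working blocks, called *vehicles*. For $t\le r$, write down the cycles of $\pi_t$ one after another, and cut this list into groups of $a$ indices. Each cut separates at most two indices $i$ from $\pi_t(i)$. So $i$ and $\pi_t(i)$ share a group for all but $2m/a$ indices.

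Let $\phi$ be a permutation of $\{1,\dots,m\}$, chosen below. Put $\phi_t=\phi$ for odd $t$ and $\phi_t=\mathrm{id}$ for even $t$. The images of the groups under $\phi_t$ are the *convoys* of pass $t$. In this pass, every convoy is loaded into a cache, rearranged and written back. This costs $2a\lceil m/(aP)\rceil=(2+o(1))m/P$ I/Os.

*Drivers.* Driver $(t,i)$ waits in vehicle $\phi_t(i)$. In pass $t$, it moves to vehicle $\phi_t(\pi_t(i))$ if that vehicle is in the same convoy. Otherwise it is dropped, which happens to at most $2rm/a=o(H)$ drivers.

Divide the passes into $O(1)$ runs of at most $\lfloor\epsilon B\rfloor$ passes. Before each run, a gathering step replaces the drivers in every vehicle by those of the new run, which come from at most two source piles. A vehicle never holds more than one driver per pass of the run. This leaves room for $(1-\epsilon)B$ passengers.

*Choice of $\phi$.* Let $\Pi_t$ average over the convoys of pass $t$. For uniform $\phi$, Lemma 4 applies to any two consecutive passes. Since $ra/m\to0$, we can fix $\phi$ such that
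$$\|\Pi_t\Pi_{t+1}\|_0\le\lambda=a^{-1/2+o(1)}\qquad\text{for all }t<r.$$
As $\Pi_t^2=\Pi_t$ and $\lambda\le1$, a product of $j\ge0$ consecutive matrices has norm at most $\lambda^{j-1}$.

*Fractional routes.* Let $\sigma$ be a uniformly random permutation. Passenger $(s,i)$ starts in vehicle $\sigma(i)$ and should end in vehicle $\pi_s(i)$. Give each sequence of vehicles $v_0=\sigma(i),v_1,\dots,v_r=\pi_s(i)$ the weight
$$m\prod_{t=1}^r\Pi_t(v_{t-1},v_t).$$
A sequence of positive weight is a possible route.

For fixed $s$, the total weight of the routes with $v_t=v$ is
$$Z(s,t,v)=m\sum_ix(\sigma(i))\,y(\pi_s(i)).$$
Here $x$ is column $v$ of $\Pi_1\cdots\Pi_t$, and $y$ is row $v$ of $\Pi_{t+1}\cdots\Pi_r$. Both are probability vectors, so $\mathbb EZ=1$.

Subtract $1/m$ from every coordinate to obtain $\bar x$ and $\bar y$. Then $\|\bar x\|\le\lambda^{t-1}$ and $\|\bar y\|\le\lambda^{r-t-1}$. The mean of $\bar x(\sigma(i))\bar x(\sigma(i'))$ is $\|\bar x\|^2/m$ for $i=i'$, and $-\|\bar x\|^2/(m(m-1))$ otherwise. Hence
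$$\mathbb E(Z-1)^2=\frac{m^2}{m-1}\|\bar x\|^2\|\bar y\|^2\le2m\lambda^{2r-4}=n^{-\epsilon+o(1)}.$$

For each $s$, delete all routes that have $v_t=v$ for some $(t,v)$ with $Z(s,t,v)>1+\epsilon$. For $z>1+\epsilon$ we have $z\le2(z-1)^2/\epsilon^2$. The expected deleted weight is therefore at most $b(r+1)m\cdot n^{-\epsilon+o(1)}=o(bm)$. The expected weight before deletion is $bm$. Fix $\sigma$ such that a weight of at least $(1-o(1))bm$ remains, and divide all weights by $1+\epsilon$.

*Rounding.* The routes through any $(t,v)$ now have total weight at most 1 for each $s$. The case $t=0$ shows that the routes of one passenger have total weight at most 1. Let every passenger independently choose one route, or none, with the weights as probabilities.

Condition on the route of one passenger. At each point of this route, the number of other passengers is a sum of independent indicators with mean at most $b$. By Chernoff's bound, it exceeds $(1-\epsilon)B-1$ with probability $e^{-\Omega(B)}$.

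Withdraw every passenger whose route visits a vehicle with more than $(1-\epsilon)B$ passengers. Since $r=O(B)$ and $B\to\infty$, a chosen route is withdrawn with probability $o(1)$. So there is a choice of routes that respects all capacities and delivers all but $(\epsilon+o(1))bm$ passengers.

*Output.* An output block finds its delivered pairs in $O(1)$ blocks. These are the vehicles $i$ and $\phi(i)$ as written at the ends of the runs, for the target piles $i$ that the block meets. Every other pair is fetched from the input with one read. By greedy scheduling, this takes $(\epsilon+o(1))H/P+O(k+B)$ I/Os.

Since $k$ and $B$ both grow, $k+B=o(H/P)$. The total cost is at most
$$(2+o(1))\frac{rm}P+(\epsilon+o(1))\frac HP=\left(\frac{2(1+\epsilon)}{1+\epsilon+(1-2\epsilon)\beta}+\epsilon+o(1)\right)\frac HP .$$
As $\epsilon$ was arbitrary, the lemma follows. ∎

## 5 Lower bounds for the shuffle step

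As in [11], we count the instances that short programs can solve. Two points need care if no constant factor is to be lost. A block may be read several times, each read taking a different part of it. Also, processors could try to hold many pairs when they write and few when they read. Appendix A handles both points by counting forwards and backwards in time and taking the average.

**Lemma 6.** *Let $d\ge3$ and $\Lambda=\log(n+PT)$. The programs with at most $T$ parallel I/Os solve at most $2^{\,n\Lambda+PT(X+\log 3B)}$ different $K$-shuffles, where $X$ satisfies both*
$$X\le\Lambda+\tfrac12B\log D\tag{2}$$
*and*
$$X\le\max\left\{\Lambda,\ \tfrac12(\Lambda+B\log D)\right\}+2B.\tag{3}$$

Every interval holds at most $2H/K$ pairs. So there are at least $H!/(2H/K)^H\ge(K/2e)^H$ different $K$-shuffles, which is $K^{(1-o(1))H}$ for $K\to\infty$.

**Theorem 1.** *In the model of Section 2, let $d\ge3$ be bounded, $K\to\infty$ and $B=\omega(\log n)$. Then*
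$$T_K=(2+o(1))\,\frac H{PB}\log_DK .$$

*Proof.* For the upper bound, round $d$ down to a point of a fine finite grid that contains 3, and apply Lemma 3.

For the lower bound, fix $\epsilon>0$ and let $T\le(2-\epsilon)k\log_DK$. Then $PT\le2n\log n$, so $\Lambda=O(\log n)=o(B)$. By (2), the number of $K$-shuffles that can be solved in $T$ I/Os is at most
$$K^{(1-\epsilon/2+o(1))H}.\tag{4}$$
This is a vanishing fraction of all $K$-shuffles. ∎

**Theorem 2.** *In the model of Section 2, let $B\to\infty$ and $3\le d=n^{o(1)}$. Assume that $d\to\infty$, $B=o(\log n)$ or $B=\omega(\log n)$. Then*
$$T_n=(1+o(1))\,\frac HP\,\min\left\{1,\ \frac{2\log n}{\log n+B\log D}\right\}.$$

*Proof.* By passing to subsequences, we may assume that $d$ is bounded or tends to infinity, and that $B/\log_Dn$ has a limit $\beta\in[0,\infty]$. If $d$ is bounded, the assumptions force $\beta\in\{0,\infty\}$, and $\beta=\infty$ is covered by Theorem 1. So we may assume that $d\to\infty$ or $B=o(\log n)$.

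The upper bound follows from direct shuffling for $\beta\le1$, from Lemma 5 for $1<\beta<\infty$, and from (1) for $\beta=\infty$.

For the lower bound, put $\Gamma=\max\{\log n,\frac12(\log n+B\log D)\}$. The claimed leading term is $H\log n/(P\Gamma)$, and we have $B=o(\Gamma)$. Let $T\le(1-\epsilon)H\log n/(P\Gamma)$. Again $PT\le2n\log n$, so $\Lambda\sim\log n$ and $n\Lambda=o(H\log n)$. By (3), $X+\log3B\le(1+o(1))\Gamma$. Hence at most $n^{(1-\epsilon+o(1))H}$ instances can be solved in $T$ I/Os, a vanishing fraction. ∎

The proofs show that both lower bounds hold for almost all instances. The algorithms work for every instance.

## 6 Conclusion

Within the stated parameter ranges, the counting argument for shuffling indivisible pairs is exact up to lower-order terms. Neither $d$-way sorting nor the better of sorting and direct shuffling attains it throughout. The lower-order terms of our algorithms are large, and we make no claim about their practical performance.

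For bounded $d$ and $B=\Theta(\log n)$, the leading constant remains open. Lemma 5 loses part of the fan-out, which is harmless only when $d$ grows. We have also not treated $d<3$, $d=n^{\Omega(1)}$, or the variants of [11] with sorted or parallel map and with parallel reduce.

## Appendix A: Lower bounds

We prove Lemma 6. Let $f(x)=x\log x$ with $f(0)=0$, and
$$g(x,y)=f(x)-f(y)-f(x-y)=x\,h(y/x).$$
We have $\binom xy\le2^{g(x,y)}$. The function $g$ increases in $x$, and it increases in $y$ for $y\le x/2$. By concavity of $h$, we have $\sum_ig(x_i,y_i)\le g(\sum_ix_i,\sum_iy_i)$.

**Normalisation.** Regard every write as creating a new block. For each pair, trace its copy in the output back to the input, and ignore all other copies. Every pair is then in exactly one place at any time. A read removes some pairs from a block, and a write removes some pairs from a cache. An I/O that moves no traced pair is regarded as idle. All caches are empty at the beginning and at the end.

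Let $R$ and $W$ be the numbers of reads and writes, so that $R+W\le PT$. Of the $n+W$ blocks, $n$ are *final*: they form the output, are full, and are never read. The other $W$ blocks are emptied by reads, so $R\ge W$. Put $u=2W/(PT)$. Then $0\le u\le1$, and
$$R\le(1-u/2)PT,\qquad R-W\le(1-u)PT.$$

**Abstraction.** The *skeleton* of a program records three things:

1. for every processor and step, whether it reads, writes or is idle, and how many pairs it moves;
2. for every read, the block that is read;
3. for every output position, its final block.

There are at most $(3B)^{PT}$ choices for the first item, and they determine $u$. Given these, there are at most $2^{(R+n)\Lambda}$ choices for the other two.

**Description of programs.** Fix a skeleton. For an I/O, let $y$ be the number of pairs moved. Let $x$ be the load of the cache before the I/O if it is a write, and after the I/O if it is a read. The skeleton determines all these numbers.

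It remains to choose which pairs move. A write has at most $2^{g(x,y)}$ choices. A non-final block with $z$ pairs that is read in parts of sizes $y_1,\dots,y_j$ has at most $2^{f(z)-\sum_if(y_i)}$ choices. This exponent is at most $z\log j\le B(j-1)$. So the sum $S$ of these exponents over all non-final blocks satisfies
$$S\le B(R-W)\le(1-u)BPT.$$
The choices determine the output block of every pair, and hence the instance. The skeleton therefore accounts for at most $2^E$ instances, where
$$E=\sum_{\text{writes}}g(x,y)+S .$$

**Reversing time.** Input blocks and final blocks are full and equally many. Hence
$$S=\sum_{\text{writes}}f(y)-\sum_{\text{reads}}f(y).$$
Every cache starts and ends empty, so the sum of $f(x)-f(x-y)$ is the same over the writes as over the reads. Together these identities give $E=\sum_{\text{reads}}g(x,y)$. Adding the two expressions for $E$ yields
$$2E=\sum_{\text{all I/Os}}g(x,y)+S .$$

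In one parallel step, the loads $x$ of different processors count disjoint sets of pairs. They sum to at most $\min\{PM,H\}=dBP$. Over all I/Os, the values $x$ thus sum to at most $dBPT$. Reads and writes move equally many pairs in total, so the values $y$ sum to at most $2BW=uBPT$. By the properties of $g$,
$$E\le\tfrac12BPT\,\bigl(g(d,u)+1-u\bigr).$$

**Number of instances.** Multiplying by the number of skeletons gives the bound of Lemma 6 with
$$X=\max_{0\le u\le1}\left[\left(1-\frac u2\right)\Lambda+\frac B2\bigl(g(d,u)+1-u\bigr)\right].$$

The derivative of $g(d,u)+1-u$ in $u$ is $\log\frac{d-u}u-1$. It is non-negative because $d\ge3$ and $u\le1$. So this function is at most $g(d,1)=\log D$, which proves (2).

Furthermore, $g(d,u)\le u\log(ed/u)\le u\log D+\log e$. The bracket is therefore at most $(1-\frac u2)\Lambda+\frac u2B\log D+2B$. This is linear in $u$, and its values at $u=0$ and $u=1$ give (3). ∎

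## Appendix B: Two partitions

We prove Lemma 4 using two published facts.

The first is Lemma 3.3 of Bilu and Linial [5]. Let $A$ be a real symmetric matrix with zero diagonal whose rows have $\ell_1$-norm at most $\Delta$. Suppose that $|v^{\mathsf T}Av'|\le\alpha\|v\|\|v'\|$ for all 0/1 vectors $v,v'$ with disjoint supports, where $\alpha\le\Delta$. Then $\|A\|=O(\alpha(\log(\Delta/\alpha)+1))$.

The second is a tail bound. A hypergeometric variable with mean $\mu$ deviates from $\mu$ by at least $\tau$ with probability at most
$$2\exp\left(-\tfrac\tau2\ln(1+\tau/\mu)\right).$$
This follows from [15, Theorems 2.1 and 2.10], using $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$ and $z\ge\ln(1+z)$ for $z\ge0$.

Let $N=m/a$. Let $Y_{ij}$ be the size of the intersection of group $i$ of the first partition with group $j$ of the second, and put $F_{ij}=Y_{ij}-a/N$. Subtracting $1/m$ from every entry of $\Pi\Pi'$ gives $F/a^2$ with every row and column repeated $a$ times. Hence $\|\Pi\Pi'\|_0=\|F\|/a$.

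We claim that, with probability $1-O(1/N)$, all index sets $I,I'$ satisfy
$$\Bigl|\sum_{i\in I,\,j\in I'}F_{ij}\Bigr|\le\tau:=10\sqrt{a\,|I|\,|I'|}.\tag{5}$$
Let $1\le x\le x'$ be the two sizes. The sum of the $Y_{ij}$ over $I\times I'$ is hypergeometric with mean $\mu=axx'/N$, and both it and $\mu$ lie in $[0,ax]$. So (5) is automatic if $x'\ge ax$.

Otherwise put $y=\sqrt{ax/x'}>1$. Then $\tau=10yx'$ and $\tau/\mu=10N/(yx')$. Since $y\ln(1+z/y)\ge\ln(1+z)$ for $z\ge0$, inequality (5) fails with probability at most $2(eN/x')^{-5x'}$.

For each ordered pair of sizes there are at most $(eN/x')^{2x'}$ pairs of sets, and $(eN/x')^{x'}\ge eN$. A union bound over the $N^2$ pairs of sizes gives a failure probability of at most $2N^2(eN)^{-3}$. This proves the claim.

Finally, let $A=\begin{pmatrix}0&F\\F^{\mathsf T}&0\end{pmatrix}$. Its rows have $\ell_1$-norm at most $2a$. By (5) and Cauchy–Schwarz, it meets the hypothesis of Bilu and Linial with $\alpha=10\sqrt a$. Hence $\|F\|=\|A\|=O(\sqrt a\log a)$. ∎
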